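\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for the Matrix Splitting Method\\
for Composite Function Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Matrix Splitting Method (MSM) of Yuan, Zheng and Ghanem minimizes a convex
quadratic plus a separable function by Gauss-Seidel type sweeps. This paper
derives its global convergence, convergence rate and iteration complexity for
convex problems from a single one-step lemma. Each result then takes a few
lines, with no auxiliary recursion lemma and with smaller constants. A further
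elementary argument shows that the whole sequence of iterates converges
whenever a minimizer exists, without an error bound or a boundedness
assumption. We also shorten the proof for nonconvex problems. One of the
original claims, unconditional Q-linear convergence, is false. We give a
counterexample and the exact condition under which it holds.
\end{abstract}

\section{Introduction}

This paper is concerned with the composite problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n}~f(x)\triangleq q(x)+h(x),\qquad
q(x)=\tfrac12\la x,Ax\ra+\la b,x\ra,\qquad h(x)=\sum_{i=1}^n h_i(x_i),
\end{equation}
where $A$ is symmetric positive semidefinite and each
$h_i:\R\to(-\infty,+\infty]$ is proper and lower semicontinuous. Nonnegative
least squares, the lasso and $\ell_0$ regularized sparse coding all have this
form.

Yuan, Zheng and Ghanem \cite{YZG} solve (\ref{eq:main}) by MSM, a proximal
version of successive over-relaxation. Their main result for convex $h$ has
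three parts: global convergence, a Q-linear rate and an $O(1/k)$ bound
\cite[Theorems 1--3]{YZG}. The shortest treatment of all three that we know is
in the follow-up \cite{YZSG}. It uses a separate chain of estimates for each
rate. For the $O(1/k)$ bound it also distinguishes two regimes, solves a
quadratic inequality and calls on a lemma proved by induction. Both papers
establish global convergence in the sense that subgradients at the iterates
tend to zero.

MSM is a cyclic coordinate method, and the rates of such methods are well
studied. Hong et al.\ \cite{HWRL} obtain $O(1/k)$ from a descent estimate, a
cost-to-go estimate and an induction. Gladin and Ibodova \cite{GI} give linear
rates for box constraints. Park \cite{Park} determines the sharp contraction
factor of general subspace correction methods for composite quadratics, and
gives conditions for sublinear convergence. We claim no novelty for the orders
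of these rates. Our aim is a shorter route to them.

Convergence of the iterates is harder, because the minimizer need not be
unique. For nonnegativity constraints it was a long-standing question, settled
in a 24-page paper by Luo and Tseng \cite{LT91}; see also
\cite{Man,LT92,Li,DI}. Khare and Rajaratnam \cite{KR} treat $\ell_1$ and
logarithmic terms, using Hoffman's bound and a combinatorial argument. The
approach of \cite{ABS} needs the Kurdyka-{\L}ojasiewicz property. We know of no
earlier proof for an arbitrary separable convex $h$.

\medskip\noindent\textbf{Contributions.}
\textbf{(a)} We deduce the three convex theorems of \cite{YZG} from one lemma
(Section~\ref{sec:analysis}).
\textbf{(b)} We prove global convergence in its strong sense, that of the
iterates, in less than a page (Section~\ref{sec:iterates}).
\textbf{(c)} We give a short proof of the nonconvex theorem
(Section~\ref{sec:nonconvex}).
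\textbf{(d)} We show that the Q-linear rate fails in general and holds exactly
when the error bound constant of \cite{YZG} is uniform along the iterates
(Section~\ref{sec:examples}). Theorems~\ref{th:global}--\ref{th:nonconvex} use
only elementary convex analysis.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\partial$ for
the subdifferential. The diagonal and strictly lower triangular parts of $A$
are $D$ and $L$, so that $A=L+D+L^T$. Superscripts $k,l,m,j$ on vectors, on $f$
and on $u$ are indices.

\section{The Matrix Splitting Method}\label{sec:msm}

In this section every $h_i$ is convex. For $\omega\in(0,2)$ and $\theta\ge0$,
MSM uses the splitting
\[
A=B+C,\qquad B\triangleq L+\tfrac1\omega(D+\theta I).
\]
As in \cite{YZG}, we assume that
$\delta\triangleq\frac{2\theta}{\omega}+\frac{2-\omega}{\omega}\min_iD_{ii}>0$.
Since $B-C=(L-L^T)+\frac{2\theta}{\omega}I+\frac{2-\omega}{\omega}D$ and
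$L-L^T$ is skew-symmetric,
\begin{equation}\label{eq:regular}
\la p,(B-C)p\ra\ge\delta\|p\|^2\qquad\text{for all }p\in\R^n.
\end{equation}

\subsection{The Triangle Proximal Operator}

Given $x$, the point $y=\T(x)$ is defined by
\begin{equation}\label{eq:step}
0\in By+Cx+b+\partial h(y).
\end{equation}
The matrix $B$ is lower triangular with positive diagonal. Hence
(\ref{eq:step}) has a unique solution, obtained for $j=1,\dots,n$ in turn from
\begin{equation}\label{eq:scalar}
y_j\in\arg\min_t~\tfrac12B_{jj}t^2+w_jt+h_j(t),\qquad
w_j\triangleq(Cx+b)_j+\sum_{i<j}B_{ji}y_i.
\end{equation}
MSM is the iteration $x^{k+1}=\T(x^k)$. Since $f(x^1)$ is always finite, we may
assume that $f(x^0)$ is finite.

\subsection{Convergence Analysis}\label{sec:analysis}

With $x^*$ denoting a minimizer when there is one, we put
\[
f^k\triangleq f(x^k),\quad f^*\triangleq\inf f,\quad u^k\triangleq f^k-f^*,\quad
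d^k\triangleq x^{k+1}-x^k,\quad r^k\triangleq x^k-x^*.
\]
The next lemma describes one step of the method. Its second part drives all
three theorems.

\begin{lemma}\label{lem:step}
Let $f(x)<\infty$ and $y=\T(x)$.

(i) We have $C(y-x)\in\partial f(y)$ and $f(x)-f(y)\ge\frac\delta2\|y-x\|^2$.

(ii) For every $z$ with $f(z)\le f(y)$,
\begin{equation}\label{eq:key}
\big(f(x)-f(z)\big)\big(f(y)-f(z)\big)\le
\tfrac2\delta\|C(x-z)\|^2\,\big(f(x)-f(y)\big).
\end{equation}
\end{lemma}

\begin{proof}
(i) By (\ref{eq:step}), $C(y-x)-\nabla q(y)\in\partial h(y)$, which gives the
first claim. For any $w$, put $e=y-w$. The subgradient inequality for $h$ and
the exact expansion of $q$ at $y$ yield
\begin{align}
f(y)-f(w)&\le\la C(y-x),e\ra-\tfrac12\la e,Ae\ra
=\la C(w-x),e\ra-\tfrac12\la e,(B-C)e\ra\nonumber\\
&\le\la C(w-x),e\ra-\tfrac\delta2\|e\|^2
\le\tfrac1{2\delta}\|C(w-x)\|^2,\label{eq:chain}
\end{align}
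where the second step uses $y-x=(w-x)+e$, the third uses (\ref{eq:regular}),
and the last completes the square. The third step with $w=x$ is the second
claim.

(ii) Subtract a constant from $f$ so that $f(z)=0$. We may assume $f(y)>0$.
Then $y$ is not a minimizer, so (i) gives $y\ne x$ and
$s\triangleq f(y)/f(x)\in(0,1)$. Take $w=s^2x+(1-s^2)z$ in (\ref{eq:chain}). By
convexity and $1-s^2\le2(1-s)$,
\[
sf(x)=f(y)\le s^2f(x)+\tfrac2\delta(1-s)^2\|C(x-z)\|^2.
\]
Subtracting $s^2f(x)$ and multiplying by $f(x)/(1-s)$ gives (\ref{eq:key}).
\end{proof}

For $x=x^k$ and $z=x^*$, inequality (\ref{eq:key}) implies
\begin{equation}\label{eq:rec}
u^ku^{k+1}\le\tfrac2\delta\|C\|^2\|r^k\|^2\,(u^k-u^{k+1}).
\end{equation}

\begin{theorem}[Global Convergence]\label{th:global}
For every starting point:

(i) If $f^*>-\infty$, then $\sum_k\|d^k\|^2<\infty$, and the subgradients
$Cd^k\in\partial f(x^{k+1})$ tend to zero.

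(ii) The values $f^k$ decrease to $f^*$.

(iii) If $f$ has a minimizer, then $x^k$ converges to a minimizer.
\end{theorem}

\begin{proof}
(i) Sum the inequality of Lemma~\ref{lem:step}(i) over $k$.

(ii) Suppose that $\varepsilon\triangleq\lim f^k-f(z)>0$ for some $z$. Then
$\sum_k(f^k-f^{k+1})$ and $\sum_k\|d^k\|^2$ are finite, so
$\|x^k-z\|^2=O(k)$ by the Cauchy-Schwarz inequality. Now (\ref{eq:key}) gives
$\varepsilon^2\le O(k)\,(f^k-f^{k+1})$, contradicting $\sum_k1/k=\infty$.

Part (iii) goes beyond what is proved in \cite{YZG,YZSG} and is not needed for
the rates. We prove it in Section~\ref{sec:iterates}.
\end{proof}

\begin{theorem}[Convergence Rate]\label{th:rate}
At every step with $\|r^k\|\le\eta\|d^k\|$, we have
\[
u^{k+1}\le\frac{c}{1+c}\,u^k,\qquad c\triangleq\frac{2\eta\|C\|}{\delta}.
\]
In particular, $f^k\to f^*$ Q-linearly if one $\eta$ serves for all $k$.
\end{theorem}

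\begin{proof}
Lemma~\ref{lem:step}(i) gives $\|r^k\|^2\le\frac2\delta\eta^2(u^k-u^{k+1})$.
Hence $(u^{k+1})^2\le u^ku^{k+1}\le c^2(u^k-u^{k+1})^2$ by (\ref{eq:rec}). Take
square roots and rearrange.
\end{proof}

\begin{theorem}[Iteration Complexity]\label{th:complexity}
Let $\|x^k\|\le R$ for all $k$, and put $C_3\triangleq2R\|C\|\sqrt{2/\delta}$.
Then
\[
u^k\le C_3^2/k\qquad\text{for all }k\ge1.
\]
Moreover, for any $C_4>0$, every step with $\sqrt{f^k-f^{k+1}}\ge C_3/C_4$
satisfies $u^{k+1}\le\frac{C_4}{1+C_4}u^k$.
\end{theorem}

\begin{proof}
Let $x^*$ be a cluster point of the iterates. It is a minimizer by
Theorem~\ref{th:global}(ii) and lower semicontinuity, and $\|r^k\|\le2R$. So
(\ref{eq:rec}) gives $u^ku^{k+1}\le C_3^2(u^k-u^{k+1})$. As long as
$u^{k+1}>0$, this says $1/u^{k+1}-1/u^k\ge1/C_3^2$, and summing proves the
first claim. Under the condition of the second claim, it gives
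$(u^{k+1})^2\le C_4^2(u^k-u^{k+1})^2$, and we finish as in
Theorem~\ref{th:rate}.
\end{proof}

We close this subsection with three comments.

\textbf{(1)} These statements contain the estimates of \cite{YZG}.
Theorem~\ref{th:global}(i) is the conclusion reached in the proof of their
Theorem~1. Their Theorem~2 has the factor $C_1/(1+C_1)$ with
$C_1=((3+\eta^2)\|C\|+(2\eta^2+2)\|A\|)/\delta$, and $c\le C_1$ because
$2\eta\le3+\eta^2$. Their Theorem~3 has the factor $2C_4/(1+2C_4)$ while the
decrease is large, and the bound $\max(8C_3^2,2C_3\sqrt{u^0})/k$ when it is
small. Both follow from Theorem~\ref{th:complexity}.\footnote{We correct two
misprints in \cite{YZG}. A parenthesis is missing from $C_1$. The constants
$C_3$ and $C_4$ have $\delta/2$ where the derivation gives $2/\delta$, as in
\cite{YZSG}.}

\textbf{(2)} The saving comes from the product $u^ku^{k+1}$ in (\ref{eq:rec}).
The recursions of \cite{YZG,YZSG,HWRL} control $(u^{k+1})^2$ instead, and are
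solved there by induction. The product telescopes directly, and the same
inequality also gives Theorem~\ref{th:global}(ii) and Theorem~\ref{th:rate}.

\textbf{(3)} Several ingredients are borrowed. Lemma~\ref{lem:step}(i) and the
first inequality in (\ref{eq:chain}) appear in \cite{YZG}, and are reproved
above. Testing a step against a point on the segment toward a minimizer is a
device of Nesterov \cite{Nes}. Summing reciprocals is standard for gradient
methods. The use of the harmonic series in place of boundedness goes back to
the analysis of Dykstra's algorithm \cite{BD}.

\subsection{Convergence of the Iterates}\label{sec:iterates}

If the iterates did not converge, they would return to some small ball again
and again. We examine the last entry into such a ball, and show that the net
movement after it has a sign that (\ref{eq:regular}) forbids. Pairing the
iteration with a null vector of $A$, as we do at the end, is classical for
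singular linear systems \cite{Kel}.

\begin{proof}[Proof of Theorem~\ref{th:global}(iii)]
\emph{Step 1: signs.} Fix a minimizer $x^*$ and let $g=\nabla q(x^*)$. Since
$-g_i\in\partial h_i(x_i^*)$, the convex functions
$\phi_i(t)\triangleq h_i(t)-h_i(x_i^*)+g_i(t-x_i^*)$ are nonnegative, and
\begin{equation}\label{eq:gap}
f(x)-f^*=\tfrac12\la x-x^*,A(x-x^*)\ra+\sum_i\phi_i(x_i).
\end{equation}
The zero set of $\phi_i$ is an interval $I_i\ni x_i^*$. Call its endpoints
$\alpha_i\le\beta_i$; they may be infinite. By parts (i) and (ii) and
(\ref{eq:gap}), $d^k\to0$, $Ar^k\to0$ and $\phi_i(x_i^k)\to0$. Outside
$[\alpha_i,\beta_i]$ the function $\phi_i$ is positive and monotone on each
side, so every limit point of $x_i^k$ in $[-\infty,\infty]$ lies in
$[\alpha_i,\beta_i]$.

Put $v^k\triangleq-Bd^k-Ar^k$. Then (\ref{eq:step}) says that
$v_i^k\in\partial\phi_i(x_i^{k+1})$. Since $\phi_i$ is minimal on $I_i$,
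\begin{equation}\label{eq:sign}
x_i^{k+1}<\beta_i~\Rightarrow~v_i^k\le0,\qquad\quad
x_i^{k+1}>\alpha_i~\Rightarrow~v_i^k\ge0.
\end{equation}

\emph{Step 2: the last entry.} Suppose that $(x^k)$ is not a Cauchy sequence.
Choose a subsequence $x^{k_j}\to\bar x\in[-\infty,\infty]^n$. Choose $\rho>0$
so small that every tail of $(x^k)$ has diameter greater than $2\rho$ and, for
every $i$,
\begin{equation}\label{eq:rho}
\bar x_i<\beta_i~\Rightarrow~\bar x_i+\rho<\beta_i,\qquad\quad
\bar x_i>\alpha_i~\Rightarrow~\bar x_i-\rho>\alpha_i.
\end{equation}
Let $m_j$ be the largest index $m<k_j$ with $\|x^m-x^{k_j}\|>\rho$. Every tail
contains two points more than $2\rho$ apart, and one of them is farther than
$\rho$ from $x^{k_j}$. Hence $m_j$ exists for large $j$, and $m_j\to\infty$.
The vectors $p^j\triangleq x^{m_j}-x^{k_j}$ satisfy
$\rho<\|p^j\|\le\rho+\|d^{m_j}\|$. Passing to a subsequence, we get
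\[
p^j\to p,\qquad\|p\|=\rho,\qquad Ap=\lim_j\,(Ar^{m_j}-Ar^{k_j})=0.
\]

\emph{Step 3: the contradiction.} We claim that, for large $j$, we have
$p_iv_i^k\le0$ for all $i$ and all $m_j\le k<k_j$. By symmetry, consider
$p_i>0$. If $\beta_i=+\infty$, the claim is immediate from (\ref{eq:sign}).
Otherwise $\bar x_i+p_i=\lim_jx_i^{m_j}\le\beta_i$ forces $\bar x_i<\beta_i$.
The maximality of $m_j$ and (\ref{eq:rho}) then give
$x_i^{k+1}\le x_i^{k_j}+\rho<\beta_i$ for large $j$, and (\ref{eq:sign})
applies again. Summing the claim, we obtain
\[
0\ge\sum_{k=m_j}^{k_j-1}\la p,v^k\ra=\la p,Bp^j\ra
~\longrightarrow~\la p,Bp\ra=\tfrac12\la p,(B-C)p\ra\ge\tfrac\delta2\rho^2>0,
\]
where both equalities use $Ap=0$. This is impossible, so $x^k$ converges. Its
limit is a minimizer by part (ii) and lower semicontinuity.
\end{proof}

In particular, the boundedness assumed in Theorem~\ref{th:complexity} is
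automatic when a minimizer exists.

\section{Extensions}

This section treats nonconvex terms, piecewise linear terms and more general
splittings.

\subsection{When $h$ is Nonconvex}\label{sec:nonconvex}

The iteration is now defined by (\ref{eq:scalar}), with each scalar problem
solved globally, and $\partial$ is the Fr\'echet subdifferential. The following
is Theorem~4 of \cite{YZG}, with convergence understood as in the proof given
there. Reading the step as a proximal Gauss-Seidel sweep, as in \cite{ABS},
removes the matrix computations from that proof.

\begin{theorem}[Global Convergence for Nonconvex $h$]\label{th:nonconvex}
Let
$\delta'\triangleq\min_j\big(\frac\theta\omega+\frac{1-\omega}\omega D_{jj}\big)>0$.
Then $f^{k+1}\le f^k-\frac{\delta'}2\|d^k\|^2$. If $f^*>-\infty$, the
subgradients $Cd^k\in\partial f(x^{k+1})$ tend to zero.
\end{theorem}

\begin{proof}
Write $x=x^k$ and $y=x^{k+1}$. Up to a constant, the objective in
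(\ref{eq:scalar}) equals
\[
f(y_1,\dots,y_{j-1},t,x_{j+1},\dots,x_n)+\tfrac12(B_{jj}-A_{jj})(t-x_j)^2,
\]
and $B_{jj}-A_{jj}\ge\delta'$. Compare $t=y_j$ with $t=x_j$ and sum over $j$ to
get the decrease. Fermat's rule in (\ref{eq:scalar}) and separability give
(\ref{eq:step}), that is, $Cd^k\in\partial f(x^{k+1})$. If $f^*>-\infty$,
summing the decrease over $k$ shows that $d^k\to0$.
\end{proof}

\subsection{When $h$ is Piecewise Linear}

The convex examples in \cite{YZG} are bound constraints and the $\ell_1$ norm.
For these the linear rate needs no further hypothesis, as is known from error
bound theory \cite{LT92,TY,GI}. To derive it from Lemma~\ref{lem:step} we use
Hoffman's bound \cite{Hof}: if $P=\{x:Gx\le a\}$ is nonempty, there is a
constant $H$ with $\dist(x,P)\le H\|\max(Gx-a,0)\|$ for all $x$.

\begin{corollary}
Suppose that $f$ has a minimizer, and that each $h_i$ is convex and piecewise
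linear on its domain, with finitely many pieces. Then $f^k\to f^*$ Q-linearly.
\end{corollary}

\begin{proof}
By (\ref{eq:gap}), the set of minimizers is the polyhedron
$P=\{x:Ax=Ax^*,~x_i\in I_i\text{ for all }i\}$. Piecewise linearity gives
$\gamma>0$ with $\phi_i\ge\gamma\dist(\cdot,I_i)$ for all $i$. Hence
$\|Ar^k\|^2\le2\|A\|u^k$ and $\dist(x_i^k,I_i)^2\le u^0u^k/\gamma^2$. By
Hoffman's bound, $\dist(x^k,P)^2\le Ku^k$ for a constant $K$. Apply
(\ref{eq:key}) with $z$ the point of $P$ nearest to $x^k$. This gives
$u^{k+1}\le\frac2\delta K\|C\|^2(u^k-u^{k+1})$.
\end{proof}

\subsection{When $B$ is not Triangular}

The proofs of Theorems~\ref{th:global}--\ref{th:complexity} use only $A=B+C$,
(\ref{eq:regular}) and (\ref{eq:step}). They therefore cover every splitting in
which $B-C$ is positive definite. When $h$ is the indicator function of the
nonnegative orthant, Theorem~\ref{th:global}(iii) recovers the convergence
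theorem of Luo and Tseng \cite{LT91} for such splittings.

\section{Examples and Sharpness}\label{sec:examples}

This section shows that the qualifications in Theorems~\ref{th:rate}
and~\ref{th:nonconvex} cannot be removed. Both examples have $n=1$, $A=b=0$ and
$\omega=\theta=1$, so that $B=1$, $C=-1$, $\delta=2$ and $\delta'=1$.

\subsection{The Linear Rate Needs a Uniform Constant}

Theorem~2 of \cite{YZG} asserts Q-linear convergence for all bounded iterates.
It takes $\eta$ from their Lemma~2, where $\eta$ depends on the point; in
\cite{YZSG} that lemma becomes an assumption. The unconditional assertion is
false. Let $h(t)=t^4/4$ and $x^0=1$. Then $x^k=x^{k+1}+(x^{k+1})^3$, so $x^k$
decreases to $0$, while
\[
u^{k+1}/u^k=\big(1+(x^{k+1})^2\big)^{-4}\longrightarrow1.
\]

In fact, a uniform $\eta$ is necessary for the conclusion of
Theorem~\ref{th:rate}; compare \cite[Lemma 3.2]{Park}. Let $h$ be convex and
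$f^*$ finite, and suppose that $u^{k+1}\le\lambda u^k$ for all $k$, with
$\lambda<1$. Lemma~\ref{lem:step}(i) gives $\|d^l\|\le\sqrt{2u^l/\delta}$.
Summing over $l\ge k$ shows that $x^k$ converges to a minimizer $x^*$, with
$\|r^k\|\le\kappa\sqrt{u^k}$ and $\kappa=\sqrt{2/\delta}/(1-\sqrt\lambda)$.
Since $Cd^k\in\partial f(x^{k+1})$,
\[
\|r^{k+1}\|^2\le\kappa^2u^{k+1}\le\kappa^2\|C\|\,\|d^k\|\,\|r^{k+1}\|.
\]
Therefore $\|r^k\|\le\|d^k\|+\|r^{k+1}\|\le(1+\kappa^2\|C\|)\|d^k\|$ for all
$k$.

\subsection{Nonconvex Iterates May Diverge}

Let $h(t)=e^{-t}$ for $t\ne-2$, let $h(-2)=0$, and start at $x^0=0$. A step
from $x\ge0$ minimizes $h(t)+\frac12(t-x)^2$. This is at most $1$ at $t=x$ and
at least $2$ at $t=-2$. Hence $x^{k+1}=x^k+e^{-x^{k+1}}$ and $x^k\to\infty$,
although $f$ has the minimizer $-2$. So Theorem~\ref{th:global}(iii) has no
nonconvex analogue without further assumptions.

\section{Conclusions and Future Work}

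The convex convergence theory of MSM follows from the one-step inequality
(\ref{eq:key}), and a last-entry argument upgrades it to convergence of the
iterates. The Q-linear rate holds exactly when the error bound constant is
uniform along the iterates.

We leave two questions. (i) Section~\ref{sec:iterates} uses the fact that each
$h_i$ has a scalar argument. For which block separable $h$ do the iterates
still converge? (ii) Does the path of the iterates have finite length whenever
$h$ is separable and convex and a minimizer exists?

\end{document}
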